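# Limits of Estimator Selection Under First Order Degeneracy: Nested Quantile Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the expected out-of-sample squared errors of two linear quantile regressions can be compared when they differ by one regressor. Regressors and coefficients are bounded. Performance is measured at a smooth location model whose error mean differs from the fitted quantile, such as a normal model fitted away from the median. When the extra regressor is irrelevant, the difference of K-fold cross validation errors has order $n^{-3/4}$, although order $n^{-1}$ has been asserted for such degenerate comparisons. No uniformly valid procedure recovers $n^{-1}$. If validity is required over conditional densities of Hölder smoothness $s\ge 0$, the shortest confidence interval has length of order $\min\{n^{-3/4},n^{-(4s+1)/(4s+2)}\}$, and the smallest detectable difference in expected error has order $\min\{n^{-2/3},n^{-2s/(2s+1)}\}$. For $s<1$ we derive the exact asymptotic power envelope and attain it with a K-fold test. For $s>1/2$ a corrected cross validation error attains both rates.

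## 1. Introduction

This paper studies the best possible accuracy of a comparison between two estimators that make nearly the same predictions. Li (2023) tests whether two asymptotically linear estimators have equal expected out-of-sample error, using the difference of their K-fold cross validation errors. Her framework admits nondifferentiable objective functions, with quantile regression as a leading example. It also admits first order degeneracy, in which the asymptotic variance of the difference is zero. Her Section 4.3 states that the scaling then improves from $\sqrt n$ to $n$.

We show that when these two features occur together, the rate $n$ can be out of reach for every uniformly valid procedure. Our example is the nested comparison of her Remark 4.1, with quantile regression in place of least squares and with the same squared error loss. Both estimators are parametric and $\sqrt n$-consistent, yet comparing them is a nonparametric problem.

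A heuristic calculation shows why. Take two equally likely groups with quantiles $\pm\beta$, and with densities $f_+$ and $f_-$ at those quantiles. The larger model predicts the group quantile. The smaller model predicts the pooled quantile, which is close to $\beta(f_+-f_-)/(f_++f_-)$. When the mean differs from the quantile, this displacement enters the squared error linearly. A density contrast of order $\beta$ can therefore cancel the gain, of order $\beta^2$, from using the group label. To rank the estimators one must estimate that contrast.

Table 1 lists the optimal rates at the location model of Assumption 3.2, for procedures that are uniformly valid over the class of Assumption 3.1. Each entry is both a lower and an upper bound.

| Smoothness of the conditional density | Shortest interval when the regressor is irrelevant | Smallest detectable difference in expected error |
|---|---|---|
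| $0\le s\le 1/2$ | $n^{-3/4}$ | $n^{-2/3}$ |
| $1/2<s\le 1$ | $n^{-(4s+1)/(4s+2)}$ | $n^{-2/3}$ |
| $s>1$ | $n^{-(4s+1)/(4s+2)}$ | $n^{-2s/(2s+1)}$ |

Table 1: Optimal rates

Section 2 reviews related work. Section 3 gives the assumptions and the limit distribution of the cross validation difference. Section 4 gives the lower bounds, and Section 5 gives procedures that attain them. Section 6 concludes, and all proofs are in the appendix. We write $Pf$ for the expectation of $f$, $\mathbb P_nf$ for its sample mean, and $\mathbb P_{-k}f$ for its mean outside the $k$th fold. The coordinate vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, and $z_q=\Phi^{-1}(q)$ is the standard normal quantile.

## 2. Literature Review

Central limit theorems for cross validation are given by Bayle, Bayle, Janson, and Mackey (2020), Austern and Zhou (2025), and Li (2023). Bayle, Janson, and Mackey (2026) show that the stability condition behind such theorems can fail when two similar estimators are compared. Fava (2026) restores normality under a locality condition.

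The closest work is Xu, Zheng, and Yang (2026). They derive degenerate limit laws and pointwise valid intervals, with applications to least squares, ridge and the Lasso. Luo, Cheng, Cremers, and Meng (2027) obtain uniform coverage in a Gaussian nested least squares design, with length $O(n^{-1}+|\beta|n^{-1/2})$, where $\beta$ is the vector of extra coefficients. Both papers target the error conditional on the training folds. We keep the unconditional target of Li (2023) and show that this length is impossible for quantile regression.

Existing lower bounds address other questions. Nachum, Urbanke, and Weinberger (2026) bound the accuracy of cross validation itself. Luo and Barber (2024) bound the power of black-box tests that must be valid for every algorithm. Chen and Fang (2019) and Bei and Navjeevan (2026) study degenerate functionals through second order expansions, and the latter rule out regular estimation. We fix one familiar pair of estimators, allow every procedure, and find the optimal rates. To our knowledge, these rates and the power envelope are new.

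Several ingredients come from earlier work. The order $n^{-3/4}$ and the mixed normal limit for the remainder of a sample quantile are due to Bahadur (1966) and Kiefer (1967); see Arcones (1998) for regression. Density weights appear in the omitted variable formula of Angrist, Chernozhukov, and Fernández-Val (2006). The cube root arises from the same balance as in Kim and Pollard (1990). The two-point argument for intervals follows Low (1997), and Lemma A.1(c) adapts an exchangeability argument of Gibbs, Cherian, and Candès (2025). The correction in Section 5.2 is a Neyman orthogonalization that uses the smoothed score of Fernandes, Guerre, and Horta (2021).

## 3. Theoretical Properties of the Cross Validation Difference

The data $\xi_i=(Z_i,Y_i)$, $i=1,\dots,n$, are i.i.d. from $P$. Here $Z=(W',X)'\in\mathbb R^p$, the first coordinate of $W$ is one, and $X$ is a scalar. Fix $\tau\in(0,1)$ and $B\ge2$. Let $V_2=\mathbb R^p$, $V_1=\{\theta:e_p'\theta=0\}$, and $\Theta_j=\{\theta\in V_j:|\theta|\le B\}$.

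Estimator $M_j$ predicts $Z'\hat\theta_j$, where $\hat\theta_j$ is the minimizer of smallest norm of
$$\sum_i\rho_\tau(Y_i-Z_i'\theta)\quad\text{over }\Theta_j,\qquad \rho_\tau(u)=u(\tau-1\{u\le0\}).$$
Thus $M_1$ omits $X$ and $M_2$ includes it. The bound $B$ keeps the expected errors finite. Let $\theta_j$ be the population minimizer, and define
$$\gamma_\theta=(Y-Z'\theta)^2,\qquad \psi_\theta=Z(\tau-1\{Y\le Z'\theta\}),\qquad R(\theta)=P\gamma_\theta .$$
The parameter of interest is
$$\Delta_n(P)\equiv EPE_{OUT,n}(M_2)-EPE_{OUT,n}(M_1)=\mathbb E\big[R(\hat\theta_2)-R(\hat\theta_1)\big].$$
The number of folds $K\ge2$ is fixed and divides $n$. With $\hat\theta_j^{(-k)}$ computed outside the $k$th fold $I_k$, the cross validation difference is
$$\hat\Delta_n\equiv\hat{\mathcal L}_n^{CV}(M_2)-\hat{\mathcal L}_n^{CV}(M_1)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\big(\gamma_{\hat\theta_2^{(-k)}}-\gamma_{\hat\theta_1^{(-k)}}\big)(\xi_i).$$

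The first assumption describes the distributions over which a procedure must be valid. Neither model has to be correctly specified.

**Assumption 3.1** *The class $\mathcal P(0)$ consists of all $P$ that satisfy the following, for a fixed constant $L$.*

1. *$|Z|\le B$, $\lambda_{\min}(\mathbb EZZ')\ge1/L$, $\mathbb EY^4\le L$, and $|\theta_1|,|\theta_2|\le B-1$.*
2. *$Y$ has a conditional density with $f(y|z)\le L$ for all $y$ and $f(y|z)\ge1/L$ for $|y|\le B^2$.*

*For $s>0$, the class $\mathcal P(s)$ also requires every $f(\cdot|z)$ to have Hölder norm of order $s$ at most $L$. That is, with $m=\lceil s\rceil-1$, its first $m$ derivatives are bounded by $L$, and the $m$th is Hölder continuous with exponent $s-m$ and constant $L$.*

The second assumption describes the distributions at which length and power are measured.

**Assumption 3.2** *Under $P_\beta$,*
$$Y=W'\alpha_0+\beta X+\epsilon\equiv Z'\theta^\circ+\epsilon,$$
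*where $\epsilon$ is independent of $Z$ and the law of $(Z,\epsilon)$ is fixed. The density $f_0$ of $\epsilon$ is positive, has bounded derivatives of all orders, and has finite Fisher information. Its $\tau$th quantile is zero, its mean is $\mu\ne0$, and $c_0\equiv1+\mu f_0'(0)/f_0(0)>0$. The constants $B$ and $L$ are large enough that $P_0$ satisfies the inequalities defining $\mathcal P(s)$ strictly.*

Normal errors qualify whenever $\tau\neq1/2$. Both assumptions are in force throughout, and $\beta_n$ denotes a sequence with $0\le\beta_n\le n^{-1/4}$ for large $n$.

Let $\Sigma=\mathbb EZZ'$, and let $\tilde X=Z'd$ be the residual from the linear projection of $X$ on $W$. Define
$$\Omega=\mathbb E\tilde X^2,\qquad \nu=\frac{2\mu}{f_0(0)},\qquad \sigma_0^2=\nu^2f_0(0)\,\mathbb E|\tilde X|,\qquad b_n(\beta)=|\beta|+n^{-1/2}.$$
Appendix A.1 shows that
$$\Delta_n(P_\beta)=-c_0\Omega\beta^2+O(|\beta|^3+n^{-1}).\tag{1}$$
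So $M_2$ is the better estimator once $\sqrt n\beta_n\to\infty$.

**Theorem 3.1** *Asymptotic Distribution: Suppose $\beta_n=o(n^{-1/3})$ and $\beta_n/b_n(\beta_n)\to\pi\in[0,1]$. Let $\zeta_1,\dots,\zeta_K$ be independent $N(0,K\tau(1-\tau)f_0(0)^{-2}\Sigma^{-1})$ vectors, and define*
$$U_{2k}=\frac{1-\pi}{K-1}\sum_{l\ne k}\zeta_l,\qquad U_{1k}=U_{2k}-(\pi+e_p'U_{2k})\,d,$$
$$S_K^2=\frac{\nu^2f_0(0)}K\sum_{l=1}^K\mathbb E_Z\int\Big(\frac1{K-1}\sum_{k\ne l}\big[1\{y\le Z'U_{2k}\}-1\{y\le Z'U_{1k}\}\big]\Big)^2dy,$$
*where $\mathbb E_Z$ integrates over $Z$ only. Then $S_K>0$ almost surely, and under $P_{\beta_n}$,*
$$\sqrt{n/b_n(\beta_n)}\;\hat\Delta_n\xrightarrow{d}S_KN,$$
*where $N$ is standard normal and independent of $S_K$. The same limit holds for $\hat\Delta_n-\Delta_n$. In particular, cross validation selects each estimator with probability tending to $1/2$.*

**Remark 3.1** At $\beta=0$ the scaling is $n^{3/4}$. The two estimators then satisfy Assumptions 3.1–3.3 of Li (2023) with $\tilde\sigma^2=0$, so the scaling by $n$ stated in her Section 4.3 does not hold in general. The remainder of the linear representation is negligible at scale $\sqrt n$, but not at scale $n$. We do not contradict her Theorem 4.3, which estimates the rate from the data.

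**Remark 3.2** At $\beta=0$, equation (A.5) shows that $\hat\Delta_n$ is within $O_p(n^{-1})$ of the fold-averaged conditional difference in error. In this example the conditional target is the easier one.

## 4. Lower Bounds

An interval $CI_n$ is *honest* over $\mathcal P(s)$ if
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P(s)}P\big(\Delta_n(P)\in CI_n\big)\ge1-\alpha.$$
An estimator selection test favors $M_1$, favors $M_2$, or fails to reject. It is *honest* over $\mathcal P(s)$ if
$$\limsup_{n\to\infty}\ \sup\{P(\text{favor }M_2):P\in\mathcal P(s),\ \Delta_n(P)\ge0\}\le\alpha/2,$$
and the same holds for favoring $M_1$ when $\Delta_n(P)\le0$. The procedures in this section are otherwise arbitrary. They may be randomized and may know the law of $Z$.

### 4.1 Length of Confidence Intervals

Define
$$r_n(\beta)=\min\Big\{\sqrt{b_n(\beta)/n},\ \ b_n(\beta)\,n^{-s/(2s+1)}\Big\}.$$
The value $r_n(0)$ is the interval length in Table 1.

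**Theorem 4.1** *Lower Bound on Length: Let $s\ge0$. For every $\varepsilon>0$ there is a $c>0$ such that every interval that is honest over $\mathcal P(s)$ satisfies*
$$\liminf_{n\to\infty}P_{\beta_n}\big(\mathrm{length}(CI_n)\ge c\,r_n(\beta_n)\big)\ge1-2\alpha-\varepsilon .$$

Since $nr_n(0)\to\infty$ for every $s$, no finite amount of smoothness restores the rate $n$. The bound holds at an infinitely smooth distribution, so an honest interval cannot adapt to more smoothness than it assumes.

### 4.2 Power of Estimator Selection Tests

Let $\beta_n^*=\min\{n^{-1/3},n^{-s/(2s+1)}\}$. By (1), this coefficient corresponds to the difference in expected error in the last column of Table 1.

**Theorem 4.2** *Upper Bound on Power: Consider any test that is honest over $\mathcal P(s)$.*

*(a) If $s\geq0$ and $\beta_n=o(\beta_n^*)$, then $\limsup_nP_{\beta_n}(\text{favor }M_j)\le\alpha/2$ for $j=1,2$.*

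*(b) If $0\le s<1$ and $\beta_n=\lambda n^{-1/3}$ with $\lambda>0$, then*
$$\limsup_{n\to\infty}P_{\beta_n}(\text{favor }M_2)\le\Phi\Big(\frac{c_0\Omega}{\sigma_0}\lambda^{3/2}-z_{1-\alpha/2}\Big).\tag{2}$$

**Remark 4.1** When $n^{-1/2}\ll\beta_n\ll\beta_n^*$, the t-statistic for $X$ diverges and $M_2$ is the better estimator. Even so, no honest test has asymptotic power above its level for showing that $M_2$ is better.

**Remark 4.2** For $s<1$ the cube root does not rely on heteroskedasticity. Suppose honesty is required only over the members of $\mathcal P(s)$ that are linear models with errors independent of $Z$. Then (2) still holds, with $\mathbb E|\tilde X|$ in $\sigma_0^2$ replaced by $\int(1\{y\le0\}-P(y\le-\tilde X))^2dy>0$.

## 5. Procedures That Attain the Bounds

### 5.1 Cross Validation Without Smoothness

Over $\mathcal P(0)$ the usual influence function need not exist, so we choose its coefficients by a best approximation. For a function $F$ on $\Theta_j$ and a center $\vartheta\in\Theta_j$, let
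$$\|F\|_{j,\vartheta}=\sup_{\theta\in\Theta_j}\frac{|F(\theta)-F(\vartheta)|}{1+n|\theta-\vartheta|^2}.$$
Let $\hat v_j$ minimize $\hat\omega_j(v)\equiv\|\theta\mapsto\mathbb P_n(\gamma_\theta+v'\psi_\theta)\|_{j,\hat\theta_j}$ over $v\in V_j$. The minimum is attained because it is a seminorm distance to a finite-dimensional subspace. Define
$$\hat\omega=\hat\omega_1(\hat v_1)+\hat\omega_2(\hat v_2)+n^{-3/4},\qquad \hat\chi=\gamma_{\hat\theta_2}+\hat v_2'\psi_{\hat\theta_2}-\gamma_{\hat\theta_1}-\hat v_1'\psi_{\hat\theta_1},$$
and let $\hat\sigma$ be the sample standard deviation of $\hat\chi$.

**Theorem 5.1** *Optimality of K-Fold Cross Validation:*

*(a) For a large enough constant $C$, the interval $\hat\Delta_n\pm C(\hat\sigma/\sqrt n+\hat\omega)$ is honest over $\mathcal P(0)$. Under $P_{\beta_n}$ its length is $O_p(\sqrt{b_n(\beta_n)/n})$, which is $O_p(r_n(\beta_n))$ when $s\le1/2$.*

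*(b) Consider the test that favors the estimator with the smaller cross validation error when*
$$|\hat\Delta_n|>z_{1-\alpha/2}\,\hat\sigma/\sqrt n+\hat\omega\log n .$$
*It is honest over $\mathcal P(0)$. Under $P_{\beta_n}$, its probability of favoring $M_2$ tends to the right side of (2) if $\beta_n=\lambda n^{-1/3}$, and to one if $n^{1/3}\beta_n\to\infty$.*

Thus (2) is the exact power envelope for every $s<1$, and every fixed $K$ attains it.

**Remark 5.1** Take $W=1$, $X=\pm1$ with equal probability, normal errors of variance one, and $\tau=0.9$. Then $c_0\Omega/\sigma_0\approx0.432$. At $\alpha=0.05$ and $\beta=0.05$, the asymptotic envelope reaches 80% at about $n=340{,}000$. The corresponding calculation for the Wald test of $\beta=0$ gives about $n=9{,}000$.

### 5.2 Corrected Cross Validation Under Smoothness

Let $s>1/2$ and $h=n^{-1/(2s+1)}$. Let $\varphi$ be a continuously differentiable function supported on $[-1,1]$, with integral one and zero moments of orders $1,\dots,\lceil s\rceil$. Define
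$$\hat g(\theta)=\int\varphi(t)\,\mathbb P_n\psi_{\theta-hte_1}\,dt,\qquad \hat J(\theta)=-\nabla\hat g(\theta)=\frac1h\mathbb P_n\Big[ZZ'\varphi\Big(\frac{Z'\theta-Y}h\Big)\Big].$$
Let $(\tilde v,\tilde\kappa)\in V_1\times\mathbb R$ solve the linear system
$$\mathbb P_n\nabla\gamma_{\hat\theta_1}-\hat J(\hat\theta_1)\tilde v=\tilde\kappa e_p,$$
and set both to zero if there is no unique solution. The corrected difference is
$$\tilde\Delta_n=\hat\Delta_n+\frac1K\sum_{k=1}^K\tilde v'\big\{\hat g(\hat\theta_2^{(-k)})-\hat g(\hat\theta_1^{(-k)})\big\}.$$

**Theorem 5.2** *Optimality of Corrected Cross Validation: Let $s>1/2$. For a large enough constant $C$, the interval*
$$\tilde\Delta_n\pm C\big\{|\tilde\kappa|/\sqrt n+r_n(e_p'\hat\theta_2)\big\}$$
*is honest over $\mathcal P(s)$. So is the test that favors $M_2$ when this interval lies below zero and $M_1$ when it lies above zero. Under $P_{\beta_n}$ the length is $O_p(r_n(\beta_n))$, and the test favors $M_2$ with probability tending to one if $\beta_n/\beta_n^*\to\infty$.*

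**Remark 5.2** The constants $C$ in Theorems 5.1(a) and 5.2 depend on $\alpha$, $\tau$, $K$, the class and the kernel. We do not compute them, so these are results about rates. The test in Theorem 5.1(b) has no unspecified constant.

## 6. Conclusion

For nested quantile regressions under squared error loss, we have found the optimal interval length and detection boundary at a smooth location model, for every Hölder exponent. Both are polynomially larger than $n^{-1}$. For $s<1$ the loss of power is no fault of cross validation, since a K-fold test attains the power envelope. For $s>1$ a corrected statistic ranks the estimators correctly in a range where ordinary cross validation is asymptotically a coin toss. The lower bounds require $\mu\ne0$ and uniform validity, and they place no restriction on procedures that are only pointwise valid.

## Appendix A. Proofs

### A.1 Preliminary Results

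The distribution $P\in\mathcal P(0)$ may depend on $n$, so that $O_p$ statements are uniform over the class. The constants $c$ and $C$ do not depend on $n$ or $P$. In statements about the location model they may depend on $f_0$ and the law of $Z$. Write
$$g(\theta)=P\psi_\theta,\qquad R_v=R+v'g,\qquad \Delta_\infty=R(\theta_2)-R(\theta_1),\qquad\beta=e_p'\theta_2,\qquad b=b_n(\beta).$$
For all $s\ge0$ put $h=n^{-1/(2s+1)}$, so that $h^s=(nh)^{-1/2}$. When the density is continuous, put $J(\theta)=-\nabla g(\theta)=\mathbb E[ZZ'f(Z'\theta|Z)]$.

The population first order conditions give
$$v'g(\theta_j)=0\ \text{ for }v\in V_j,\qquad\text{so}\qquad\Delta_\infty=R_v(\theta_2)-R_v(\theta_1)\ \text{ for }v\in V_1.\tag{A.1}$$
For $\theta,\vartheta\in\Theta_2$, averaging the density between $Z'\theta$ and $Z'\vartheta$ gives
$$g(\vartheta)-g(\theta)=\bar J(\theta-\vartheta),\tag{A.2}$$
where $\bar J$ is symmetric with eigenvalues in $[L^{-2},LB^2]$. For $u=\theta_2-\theta_1$ we have $u-\beta e_p\in V_1$, so $u'\bar Ju=\beta e_p'\bar Ju$. Hence $|\theta_2-\theta_1|\le C|\beta|$.

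We use the following maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). A measurable VC-subgraph class with envelope $F$ satisfies $\mathbb E\sup_f|(\mathbb P_n-P)f|^2\le C\,PF^2/n$, where $C$ depends only on the VC index. Let $q$ be any entry of $ZZ'$; these include $1$ and the entries of $Z$. With the envelope $B^21\{|Y-Z'\vartheta|\le B\delta\}$ we obtain, for all $\vartheta$ and $\delta>0$,
$$\mathbb E\sup_{|\theta-\vartheta|\le\delta}\big|(\mathbb P_n-P)\,q\,(1\{Y\le Z'\theta\}-1\{Y\le Z'\vartheta\})\big|^2\le C\delta/n.\tag{A.3}$$

**Lemma A.1** *For $j=1,2$ and $v\in V_j$:*

*(a) $\mathbb E|\hat\theta_j-\theta_j|^2\le C/n$.*

*(b) $|v'\mathbb P_n\psi_{\hat\theta_j}|\le pB|v|/n$ outside an event of probability at most $C/n$.*

*(c) $|\mathbb E\,v'g(\hat\theta_j)|\le C|v|/n$.*

*Proof.* (a) Let $u=\hat\theta_j-\theta_j$. The objective at $\hat\theta_j$ is no larger than at $\theta_j$, so (A.1) and (A.2) give
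$$0\ge-\int_0^1u'\mathbb P_n\psi_{\theta_j+tu}\,dt\ge\frac{|u|^2}{2L^2}-|u|\sup_{\theta\in\Theta_2}|(\mathbb P_n-P)\psi_\theta|.$$
The supremum has second moment at most $C/n$, by (A.3) with $\vartheta=0$ and $\delta=B$.

(b) By (a), $|\hat\theta_j|<B$ outside an event of probability at most $C/n$. Given the regressors, any $p+1$ responses have a joint density. Hence, almost surely, no $\theta$ has more than $p$ zero residuals. The subgradient condition at an interior minimizer now gives the claim.

(c) Let $\hat\theta$ be the fit of $M_j$ on $n+1$ observations, and let $\hat\theta_{-i}$ omit observation $i$. If residual $i$ is positive at $\hat\theta$, it is at least as large at $\hat\theta_{-i}$. Otherwise a small step from $\hat\theta$ toward $\hat\theta_{-i}$ would lower the $i$th loss and, by convexity, would not raise the sum of the others. Negative residuals are symmetric. Thus $\psi_{\hat\theta_{-i}}(\xi_i)=\psi_{\hat\theta}(\xi_i)$ for all but at most $p$ indices. Since
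$$\mathbb E\,g(\hat\theta_j)=\mathbb E\,\frac1{n+1}\sum_{i=1}^{n+1}\psi_{\hat\theta_{-i}}(\xi_i)$$
and $|\psi_\theta|\le B$, the claim follows from (b) at sample size $n+1$. □

By (b), for bounded $v\in V_j$,
$$R(\hat\theta_j^{(-k)})=R_v(\hat\theta_j^{(-k)})+v'(\mathbb P_{-k}-P)\psi_{\hat\theta_j^{(-k)}}+O_p(n^{-1}).\tag{A.4}$$
On each validation fold, the mean of $\gamma_\theta$ minus $R(\theta)$ is a quadratic in $\theta$ with $O_p(n^{-1/2})$ coefficients. By (a),
$$\hat\Delta_n=\frac1K\sum_k\big\{R(\hat\theta_2^{(-k)})-R(\hat\theta_1^{(-k)})\big\}+(\mathbb P_n-P)(\gamma_{\theta_2}-\gamma_{\theta_1})+O_p(n^{-1}).\tag{A.5}$$
The last two terms are $O_p(b/\sqrt n)$.

Define $\omega_j(v)=\|R_v\|_{j,\theta_j}$. For distinct $v,\bar v\in V_j$, evaluate $(v-\bar v)'g$ at $\theta_j+n^{-1/2}(v-\bar v)/|v-\bar v|$. By (A.2),
$$c\,|v-\bar v|/\sqrt n\le\omega_j(v)+\omega_j(\bar v).\tag{A.6}$$
So $\omega_j$ has a minimizer $v_j\in V_j$. Since $\omega_j(0)\le C/\sqrt n$, we have $|v_j|\le C$.

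**Lemma A.2** *We have $|\Delta_n-\Delta_\infty|\le C\{\omega_1(v_1)+\omega_2(v_2)+n^{-1}\}$. If every $f(\cdot|z)$ is Hölder continuous with exponent $\bar s\in(0,1]$ and constant $\Lambda$, then*
$$|\Delta_n-\Delta_\infty|\le C\big(n^{-1}+\Lambda n^{-(1+\bar s)/2}\big),$$
*where $C$ does not depend on $\Lambda$.*

*Proof.* By (A.1),
$$R(\hat\theta_j)-R(\theta_j)=\{R_{v_j}(\hat\theta_j)-R_{v_j}(\theta_j)\}-v_j'g(\hat\theta_j).$$
The term in braces is at most $\omega_j(v_j)(1+n|\hat\theta_j-\theta_j|^2)$ in absolute value. Parts (a) and (c) of Lemma A.1 give the first claim.

For the second, choose $v\in V_j$ so that $\nabla R(\theta_j)-J(\theta_j)v$ is orthogonal to $V_j$. Then $|v|\le C$, and $|R_v(\theta_j+u)-R_v(\theta_j)|\le C(|u|^2+\Lambda|u|^{1+\bar s})$ for $u\in V_j$. Dividing by $1+n|u|^2$ bounds $\omega_j(v)$, and hence $\omega_j(v_j)$. □

Now consider $P_\beta$ with $\beta$ small, and put $v_0=-\nu e_1\in V_1$. Taylor expansion gives
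$$g(\theta^\circ+u)=-f_0(0)\Sigma u+O(|u|^2),\qquad R_{v_0}(\theta^\circ+u)=\mathbb E\epsilon^2+c_0u'\Sigma u+O(|u|^3).\tag{A.7}$$
The linear terms in $R_{v_0}$ cancel because $\nu f_0(0)=2\mu$. We have $\theta^\circ-\beta d\in V_1$, and $v'\Sigma d=0$ for $v\in V_1$. Therefore (A.2) gives
$$\theta_2=\theta^\circ,\qquad\theta_1=\theta^\circ-\beta d+O(\beta^2).\tag{A.8}$$
By the strict inequalities in Assumption 3.2, $P_\beta\in\mathcal P(s)$. Equation (1) follows from (A.1), (A.7), (A.8) and Lemma A.2 with $\bar s=1$.

### A.2 Proof of Theorem 3.1

Let $\hat u_{jk}=\hat\theta_j^{(-k)}-\theta^\circ=O_p(b)$ and $T_k=(f_0(0)\Sigma)^{-1}\mathbb P_{-k}\psi_{\theta^\circ}$. By Lemma A.1(b), (A.3) and (A.7), we have $v'\Sigma(\hat u_{jk}-T_k)=o_p(b)$ for each $v\in V_j$. Since $\hat u_{1k}+\beta_nd\in V_1$,
$$\hat u_{2k}=T_k+o_p(b),\qquad\hat u_{1k}=T_k-(\beta_n+e_p'T_k)d+o_p(b).$$
The central limit theorem for the $K$ fold means of $\psi_{\theta^\circ}$ gives $\hat u_{jk}/b\xrightarrow{d}U_{jk}$ jointly.

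Define
$$\mathbb B_{nl}(u)=\frac1{\sqrt{nb}}\sum_{i\in I_l}\big(D_i(u)-\mathbb ED_i(u)\big),\qquad D_i(u)=1\{\epsilon_i\le bZ_i'u\}-1\{\epsilon_i\le0\}.$$
Apply (A.4) with $v=v_0$, together with (A.5) and (A.7). Since $nb^3\to0$, terms of order $b^2$ are $o(\sqrt{b/n})$. By (1) this includes $\Delta_n$. Hence
$$\sqrt{n/b}\;\hat\Delta_n=\frac\nu{K-1}\sum_l\sum_{k\ne l}\big\{\mathbb B_{nl}(\hat u_{2k}/b)-\mathbb B_{nl}(\hat u_{1k}/b)\big\}+o_p(1).$$

On a ball $|u|\le A$, the functions $b^{-1/2}D(u)$ form a VC class of fixed index. The envelope $b^{-1/2}1\{|\epsilon|\le bBA\}$ has bounded second moment and is uniformly $o(\sqrt n)$. The increment between $u$ and $\bar u$ has second moment at most $C|u-\bar u|$. These are the entropy, Lindeberg and continuity conditions of the central limit theorem for changing classes (van der Vaart, 2000, Theorem 19.28). So the $\mathbb B_{nl}$ converge weakly on balls to independent, continuous, centered Gaussian processes with covariance
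$$\frac{f_0(0)}K\,\mathbb E\int\big(1\{y\le Z'u\}-1\{y\le0\}\big)\big(1\{y\le Z'\bar u\}-1\{y\le0\}\big)dy.$$
The covariance of $\mathbb B_{nl}(u)$ with the normalized fold sums of $\psi_{\theta^\circ}$ is $O(\sqrt b)$. By the Lindeberg theorem the convergence is joint, and the limit processes are independent of the $\zeta_l$. By continuous mapping, the limit of $\sqrt{n/b}\,\hat\Delta_n$ is $N(0,S_K^2)$ given the $\zeta_l$.

If $S_K=0$, the function inside the square vanishes almost everywhere. Integrating it over $y$ gives $\sum_{k\ne l}(\pi+e_p'U_{2k})=0$. This sum has a continuous law if $\pi<1$ and equals $K-1$ if $\pi=1$. So $S_K>0$ almost surely, and the limit is symmetric with no atom at zero. □

### A.3 Proofs of Theorems 4.1 and 4.2

Call a measurable $\eta(y,z)$ *admissible* if it vanishes for $y$ outside a bounded set, its $y$-derivatives of each order (including zero) are bounded, and $\int\eta(y,z)dy=0$ for all $z$. Write $\langle\eta,\bar\eta\rangle=\mathbb E\int\eta(y,Z)\bar\eta(y,Z)dy$ and $\|\eta\|^2=\langle\eta,\eta\rangle$.

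Take a width $w=w_n\to0$ with $w\ge n^{-1/2}$, and put $a=(nw)^{-1/2}$. Let $Q_t$ be obtained from $P_\beta$ by changing the conditional density of $\epsilon$ given $Z=z$ to
$$f_0(y)+ta\,\eta(y/w,z).$$

**Lemma A.3** *Let $\eta$ be admissible and $0\le\beta\le n^{-1/4}$. The following hold for large $n$, uniformly over $t$ in bounded sets, with a constant $C_\eta$ that does not depend on the sequence $w$.*

*(a) $Q_t\in\mathcal P(0)$, and $Q_t\in\mathcal P(s)$ if $|t|(h/w)^{s+1/2}\le1/C_\eta$.*

*(b) The chi-squared divergence satisfies $n\chi^2(Q_t,P_\beta)=t^2\{\|\eta\|^2/f_0(0)+o(1)\}$.*

*(c) With a remainder bounded in absolute value by $C_\eta|t|a/(nw)+o(ab)$,*
$$\Delta_n(Q_t)=-c_0\Omega\beta^2+t\nu aw\,\mathbb E\int_{-\beta\tilde X/w}^0\eta(y,Z)\,dy+\text{remainder}.$$

*Proof.* The perturbation integrates to zero, tends to zero uniformly, and is supported near the origin. So $Q_t$ is a distribution that satisfies the density and moment bounds of $\mathcal P(0)$. With $H(y,z)=\int_{-\infty}^y\eta(x,z)dx$, its population score is
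$$g^Q(\theta^\circ+u)=g(\theta^\circ+u)-taw\,\mathbb E[ZH(Z'u/w,Z)].$$
Let $\delta_j=\theta_j(Q_t)-\theta_j(P_\beta)$. Optimality over $\Theta_j$ gives $\delta_j'g^Q(\theta_j(Q_t))\ge0$. By (A.1) and (A.2),
$$|\delta_j|\le C\sup|g^Q-g|=O(aw)=o(n^{-1/2}).$$
Hence $Q_t\in\mathcal P(0)$. The perturbation has Hölder norm $O(|t|aw^{-s})=O(|t|(h/w)^{s+1/2})$, which proves (a). Part (b) follows from $n\chi^2=t^2\,\mathbb E\int\eta(y,Z)^2/f_0(wy)\,dy$.

For (c), the perturbation changes $R(\theta^\circ+u)$ by a constant plus $O(aw^2|u|)$, because $\eta$ integrates to zero. By (A.7),
$$R^Q_{v_0}(\theta^\circ+u)=\text{const}+G(u)+O(|u|^3+aw^2|u|),\qquad G(u)=c_0u'\Sigma u+t\nu aw\,\mathbb EH(Z'u/w,Z).$$
By (A.8), $\theta_2(Q_t)$ and $\theta_1(Q_t)$ correspond to $u=O(aw)$ and $u=-\beta d+O(\beta^2+aw)$. The gradient of $G$ is $O(b+a)$ for $u=O(b)$. Applying (A.1) under $Q_t$,
$$\Delta_\infty(Q_t)=G(0)-G(-\beta d)+O\big((b+a)(b^2+aw)+aw^2b\big).$$
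The error is $o(ab)$, because $b^2/a=O(\sqrt w)$, $aw/b\le\sqrt w$, and $b,w\to0$. The difference $G(0)-G(-\beta d)$ is the main term in (c).

Finally, the conditional densities of $Q_t$ are Lipschitz with constant $C+O(|t|a/w)$. Lemma A.2 gives $|\Delta_n(Q_t)-\Delta_\infty(Q_t)|\le C/n+C_\eta|t|a/(nw)$, and $1/n=a^2w=o(ab)$. □

*Proof of Theorem 4.1.* Let $\eta(y,z)=\eta_0(y)\,z'd$, where $\eta_0$ is smooth, compactly supported, equal to one on $[-1,1]$, and has integral zero. Fix a small $\delta\in(0,1)$. Put $b=b_n(\beta_n)$ and $\bar\beta=\max\{\beta_n,\delta n^{-1/2}\}$, so that $\delta b/2\le\bar\beta\le b$.

Apply Lemma A.3 at $P_{\bar\beta}$ with $w=A\max\{b,h\}$, where $A\ge\max\{1,\sup|\tilde X|\}$. For $\delta$ small, $Q_t\in\mathcal P(s)$ whenever $|t|\le\delta$. The second term in (c) equals $t\nu\Omega a\bar\beta$. Also $1/(nw)\le b/A\le2\bar\beta/(A\delta)$. We can therefore choose $A$, depending on $\delta$, so that for large $n$
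$$\Delta_n(Q_{\pm\delta})=-c_0\Omega\bar\beta^2\pm\delta\nu\Omega a\bar\beta\,(1+\varrho_\pm),\qquad|\varrho_\pm|\le1/2.\tag{A.9}$$
Since $ab=r_n(\beta_n)/\sqrt A$, these two values differ by at least $c\,r_n(\beta_n)$, with $c=\delta^2|\nu|\Omega/(2\sqrt A)$.

Finite Fisher information bounds the squared Hellinger distance between $P_{\bar\beta}$ and $P_{\beta_n}$ by $C\delta^2/n$. With Lemma A.3(b), this gives for large $n$
$$\|Q_t^n-P_{\beta_n}^n\|_{TV}\le C\delta\quad\text{for }|t|\le\delta,\tag{A.10}$$
where $C$ does not depend on $\delta$ or $A$. Under $P_{\beta_n}$, an honest interval therefore contains both values in (A.9) with probability at least $1-2\alpha-2C\delta-o(1)$. Take $2C\delta\le\varepsilon$. □

*Proof of Theorem 4.2.* (a) Use the same construction. Now $b=o(\beta_n^*)$, so
$$\bar\beta/a\le\sqrt A\max\{(nb^3)^{1/2},\,bh^{-s}\}\to0.$$
The two values in (A.9) thus have opposite signs for large $n$. The map $t\mapsto\Delta_n(Q_t)$ is a polynomial, so $\Delta_n(Q_{t_n})=0$ for some $|t_n|\le\delta$. By honesty and (A.10), each verdict has probability at most $\alpha/2+C\delta+o(1)$ under $P_{\beta_n}$. Let $\delta\to0$.

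(b) Take $w=\beta_n$. Since $s<1$, we have $h/w\to0$, so $Q_t\in\mathcal P(s)$ for bounded $t$ and large $n$. Define
$$\eta_*(y,z)=1\{y\le0\}-1\{y\le-z'd\},\qquad\text{so that}\qquad\|\eta_*\|^2=\mathbb E|\tilde X|.$$
Let $\eta$ be admissible with $\langle\eta,\eta_*\rangle\ne0$. By Lemma A.3(c), uniformly over bounded $t$,
$$n^{2/3}\Delta_n(Q_t)\to-c_0\Omega\lambda^2+t\nu\sqrt\lambda\,\langle\eta,\eta_*\rangle.$$
Hence $\Delta_n(Q_{t_n})=0$ along a sequence $t_n\to t_*=c_0\Omega\lambda^{3/2}/(\nu\langle\eta,\eta_*\rangle)$.

Under $P_{\beta_n}$, the variable $dQ_{t_n}/dP_{\beta_n}-1$ is centered and uniformly $o(1)$. By Lemma A.3(b), its variance is $(m^2+o(1))/n$, where $m=|t_*|\,\|\eta\|/\sqrt{f_0(0)}$. Expanding the logarithm shows that the log likelihood ratio of the sample converges in law to $N(-m^2/2,m^2)$. The Neyman–Pearson lemma and Le Cam's third lemma then bound the limiting power by $\Phi(m-z_{1-\alpha/2})$.

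It remains to approximate $\eta_*$ by admissible functions. Mollify it in $y$, and subtract $z'd\,\varphi_0(y/T)/T$, where $\varphi_0$ is a smooth compactly supported density. The subtracted term makes the integral zero and has norm $O(T^{-1/2})$. As $\|\eta-\eta_*\|\to0$ we get $m\to c_0\Omega\lambda^{3/2}/\sigma_0$, which proves (2).

For Remark 4.2, approximate $\mathbb E\eta_*(y,Z)$ instead, using functions of $y$ alone. The errors under $Q_t$ are then independent of $Z$. □

### A.4 Proof of Theorem 5.1

Define
$$\omega=\omega_1(v_1)+\omega_2(v_2)+n^{-3/4},\qquad\chi=\gamma_{\theta_2}+v_2'\psi_{\theta_2}-\gamma_{\theta_1}-v_1'\psi_{\theta_1},\qquad\sigma^2=Var[\chi].$$
Apply (A.4) with $v=v_j$. By (A.3), replacing $\psi_{\hat\theta_j^{(-k)}}$ there by $\psi_{\theta_j}$ costs $O_p(n^{-3/4})$. Replacing $R_{v_j}(\hat\theta_j^{(-k)})$ by $R(\theta_j)$ costs $O_p(\omega)$. The average of the $\mathbb P_{-k}$ is $\mathbb P_n$, so (A.5) and Lemma A.2 give
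$$\hat\Delta_n-\Delta_n=(\mathbb P_n-P)\chi+O_p(\omega).\tag{A.11}$$

We next compare $\hat\omega$ with $\omega$. We have $\|(\mathbb P_n-P)\gamma\|_{j,\theta_j}=O_p(n^{-1})$. Summing (A.3) over balls of radius $2^ln^{-1/2}$ gives
$$\mathbb E\|(\mathbb P_n-P)\psi\|_{j,\theta_j}\le C\sum_{l\ge0}4^{-l}\,2^{l/2}n^{-3/4}\le Cn^{-3/4}.$$
The triangle inequality gives $\|F\|_{j,\vartheta}\le3(1+n|\vartheta-\bar\vartheta|^2)\|F\|_{j,\bar\vartheta}$. So there is an $A_n=O_p(1)$ such that, for all $v\in V_j$ simultaneously,
$$\omega_j(v)\le A_n\{\hat\omega_j(v)+(1+|v|)n^{-3/4}\},\qquad\hat\omega_j(v)\le A_n\{\omega_j(v)+(1+|v|)n^{-3/4}\}.$$
The second inequality at $v_j$ gives $\hat\omega=O_p(\omega)=O_p(n^{-1/2})$. The first, together with (A.6), gives
$$c\,|\hat v_j-v_j|/\sqrt n\le2\omega_j(\hat v_j)\le2A_n\{C\hat\omega+|\hat v_j-v_j|\,n^{-3/4}\}.$$
With probability tending to one, the last term can be absorbed into the left side. Hence $|\hat v_j-v_j|=O_p(\sqrt n\,\omega)=O_p(1)$, and the same display gives $\omega=O_p(\hat\omega)$.

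The scores $\psi_{\hat\theta_j}$ and $\psi_{\theta_j}$ differ only when $|Y-Z'\theta_j|\le B|\hat\theta_j-\theta_j|$, which holds for an $O_p(n^{-1/2})$ fraction of the sample. Therefore $\mathbb P_n(\hat\chi-\chi)^2=O_p(n\omega^2)$. Since $|\chi|\le C(1+|Y|)$, its fourth moment is bounded, and its sample variance is $\sigma^2+O_p(n^{-1/2})$. It follows that
$$\hat\sigma/\sqrt n=\sigma/\sqrt n+O_p(\omega).\tag{A.12}$$

By (A.11), (A.12) and Chebyshev's inequality, $\hat\Delta_n-\Delta_n=O_p(\hat\sigma/\sqrt n+\hat\omega)$ uniformly over $\mathcal P(0)$. This proves honesty in (a).

For (b), take any sequence of distributions, and pass to a subsequence on which $\sigma/(\sqrt n\,\omega)$ is bounded or diverges. If it is bounded, then $\hat\Delta_n-\Delta_n=O_p(\hat\omega)$, and the probability of a wrong verdict tends to zero. If it diverges, then $n\sigma^4\to\infty$, and Lyapunov's theorem gives $\sqrt n(\hat\Delta_n-\Delta_n)/\hat\sigma\xrightarrow{d}N(0,1)$. So the test is honest.

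Under $P_{\beta_n}$, the function $R_{v_0}$ has a bounded Hessian and zero gradient at $\theta^\circ$. By (A.8), $\omega_j(v_0)\le Cb/\sqrt n$. Thus $\omega=O(n^{-3/4})$, and (A.6) gives $|v_j-v_0|\le Cb$. So $\chi$ is within $O(b)$ in $L_2$ of
$$\nu\big(1\{\epsilon\le0\}-1\{\epsilon\le Z'(\theta_1-\theta^\circ)\}\big),$$
and $\sigma=\sigma_0\sqrt{\beta_n}+O(b)$. This gives the length in (a).

If $n^{1/3}\beta_n$ is bounded away from zero, then $\omega\log n=o(\sigma/\sqrt n)$, and the normal limit above applies. By (1), $\sqrt n\Delta_n/\sigma\sim-c_0\Omega(n\beta_n^3)^{1/2}/\sigma_0$. Both power claims follow. □

### A.5 Proof of Theorem 5.2

Let $P\in\mathcal P(s)$, $\bar s=\min\{s,1\}$, and $r=r_n(\beta)=\min\{\sqrt{b/n},\,bh^s\}$. Since $s>1/2$, we have $h\ge n^{-1/2}$ and $n^{-\bar s/2}\le h^s\le n^{-1/4}$. Together with $n^{-1/2}\le b\le C$, these give
$$n^{-1/2}(h^s+b^{\bar s})\le Cr.\tag{A.13}$$
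In particular, $b/\sqrt n\le Cr$, and Lemma A.2 gives $|\Delta_n-\Delta_\infty|\le Cr$.

The moment conditions on $\varphi$ give $|\mathbb E\hat J-J|\le Ch^s$ and $|\mathbb E\hat g-g|\le Ch^{s+1}$ at every $\theta$. We can write
$$\hat J(\theta)=\frac1h\int\varphi'(t)\,\mathbb P_n\big[ZZ'1\{Y\le Z'(\theta-hte_1)\}\big]dt.$$
Since $\int\varphi'=0$, we may subtract $1\{Y\le Z'\theta_1\}$ from the indicator and apply (A.3). For every fixed $A$,
$$\sup_{|\theta-\theta_1|\le Ah}|\hat J(\theta)-J(\theta)|=O_p\big(h^s+(nh)^{-1/2}\big)=O_p(h^s).\tag{A.14}$$
Define $(v_*,\kappa)\in V_1\times\mathbb R$ by $\nabla R(\theta_1)-J(\theta_1)v_*=\kappa e_p$. This system has a uniformly bounded inverse, and $|J(\hat\theta_1)-J(\theta_1)|=O_p(n^{-\bar s/2})$. So (A.14) gives $\tilde v-v_*=O_p(h^s)$ and $\tilde\kappa-\kappa=O_p(h^s)$.

All the fold estimates lie within $O_p(b)$ of $\theta_1$. We claim that the increment of $\hat g-g$ from $\hat\theta_1^{(-k)}$ to $\hat\theta_2^{(-k)}$ is $O_p(r)$. If $b\le h$, then $r=bh^s$, and the claim follows by integrating (A.14) along the segment. If $b>h$, then $r=\sqrt{b/n}$. In that case the bias is $O(h^{s+1})=O(\sqrt{h/n})$, and the centered part is $O_p(\sqrt{b/n})$ by (A.3). With (A.5), the claim gives
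$$\tilde\Delta_n=\frac1K\sum_k\big\{R_{\tilde v}(\hat\theta_2^{(-k)})-R_{\tilde v}(\hat\theta_1^{(-k)})\big\}+O_p(r).$$

Within $O_p(b)$ of $\theta_1$, the gradient of $R_{\tilde v}$ is $O_p(|\kappa|+h^s+b^{\bar s})$. Replace each $\hat\theta_j^{(-k)}$ by $\theta_j$, and use (A.1) and (A.13). We obtain
$$\tilde\Delta_n-\Delta_n=O_p\big(|\kappa|/\sqrt n+r\big).$$
The ratio $r_n(e_p'\hat\theta_2)/r$ and its reciprocal are $O_p(1)$, because $e_p'\hat\theta_2-\beta=O_p(n^{-1/2})$. Also $|\tilde\kappa-\kappa|/\sqrt n=O_p(r)$. A large enough $C$ therefore gives uniform asymptotic coverage of at least $1-\alpha/2$, so the interval and the test are both honest.

Under $P_{\beta_n}$,
$$J(\theta_1)(v_*-v_0)+\kappa e_p=\nabla R_{v_0}(\theta_1)=O(\beta_n),$$
so $\kappa=O(\beta_n)$. The length and the estimation error are then both $O_p(r)$. If $\beta_n/\beta_n^*\to\infty$, then $b\sim\beta_n$ and
$$\beta_n^2/r\sim\max\{(n\beta_n^3)^{1/2},\,\beta_nh^{-s}\}\to\infty.$$
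By (1), the interval lies below zero with probability tending to one. □
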